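# Positive matrix weights stabilize generic bearing equivalent leader–follower formations in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed formation can be bearing equivalent while its bearing Laplacian is unstable. We show that, in dimension $d\ge3$, this instability can generically be removed by weighting the components of each bearing unequally. For every directed graph with a leader and a first follower, with arbitrary cycles among the other agents, a generic formation is bearing equivalent if and only if it can be stabilized by symmetric positive semidefinite edge weights whose null spaces are the target bearings. The spectrum can also be made real. The corresponding statement holds for arbitrary directed networks with at least two fixed leaders. A five-agent example shows that the theorem fails in the plane, for coplanar targets in space, and for scalar gains in space. We also prove that, in any dimension $d\geq 2$, a directed graph that is bearing equivalent at one configuration is stable with unit weights on an open set of configurations.

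## 1. Introduction

Cameras measure directions more readily than distances, which has made bearings a standard way to specify formations and to localize networks. For undirected sensing, bearing rigidity settles both tasks. The bearing Laplacian is then positive semidefinite, so a correct null space guarantees convergence (Zhao and Zelazo, 2016a,b).

Visual sensing is often one-way, however. Zhao and Zelazo (2015) introduced the directed bearing Laplacian and conjectured that its eigenvalues have nonnegative real parts. Sun, Zhao and Zelazo (2023) called a formation *bearing equivalent* when this matrix has only the trivial null vectors. They proved that the spectrum is real and nonnegative for acyclic graphs, and they disproved the conjecture for graphs with cycles. It thus remained unclear whether bearing equivalence helps to solve the control and localization problems that motivated it.

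The available convergence results for such bearing laws mainly concern special structures. These include acyclic leader-first-follower graphs (Trinh et al., 2019), their extensions by forward edges (Shi and Zelazo, 2025), and acyclic graphs or single directed cycles (Karimian and Tron, 2020). For distance constraints, Yu et al. (2009) and Summers et al. (2011) stabilize minimally persistent planar formations with cycles, using gain matrices that need not be positive. Theran et al. (2026) give a spectral test for the directed distance controller and a semidefinite program that searches for stabilizing gains.

In this paper the graph and the target are prescribed, and each agent must follow the negative gradient of its own convex penalty on its bearing errors. The only freedom is the quadratic form used on each edge. Our main result, Theorem 1, states that **in dimension $d\ge3$, bearing equivalence is necessary and sufficient for stabilization by such a law, for every leader-first-follower graph and every generic target**. No restriction is placed on the cycles or the out-degrees of the remaining agents. Corollary 1 gives the corresponding result for localization over directed graphs, a problem raised by Zhao and Zelazo (2016b).

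The role of the dimension has a simple explanation. When an agent moves, the directed cycles return an *echo* of its motion to a neighbor that it observes. In space a bearing error has at least two components, and the agent can use one that does not register the echo. Most of the proof consists in showing that the agents can be ordered so that such a component always exists.

Section 2 collects preliminaries, and Section 3 defines positive stabilizability and states the main theorem. Section 4 constructs stable shapes for unit weights. Section 5 proves the main theorem and gives the examples. Section 6 concludes.

## 2. Preliminaries

### 2.1 Notations

The standard basis of $\mathbb R^d$ is $\mathbf e_1,\dots,\mathbf e_d$. For $x\neq0$ we write $P_x=I_d-xx^{\mathrm T}/\|x\|^2$. A statement holds for *generic* values of some real parameters if it holds outside the zero set of a nonzero polynomial. It then holds on an open dense set of full measure.

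### 2.2 Preliminaries on graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops, with $\mathcal V=\{1,\dots,n\}$ and $n\geq2$. An edge $(i,j)$ has tail $i$ and head $j$, and means that $i$ senses $j$. Put $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. An edge is *inside* a vertex set $X$ if both its ends are in $X$. It *leaves* $X$ if only its tail is in $X$.

**Lemma 1** (Edmonds, 1973). *Suppose that, in a directed multigraph, at least $d$ edges leave every nonempty vertex set that avoids a given root. Then there are $d$ edge-disjoint spanning trees directed toward that root.*

**Lemma 2** (Agaev and Chebotarev, 2005). *The nonzero eigenvalues of the out-degree Laplacian of a directed graph have positive real parts. The algebraic multiplicity of zero is the number of strongly connected components that no edge leaves.*

### 2.3 Preliminaries on bearing equivalence

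A *configuration* $p=(p_1,\dots,p_n)$ consists of distinct points in $\mathbb R^d$, $d\geq2$. Together with $\mathcal G$ it defines a formation $\mathcal G(p)$, with edge vectors $e_{ij}=p_j-p_i$. The bearing rigidity matrix and the bearing Laplacian are given by
$$
(R_Bx)_{ij}=\frac{P_{e_{ij}}(x_j-x_i)}{\|e_{ij}\|},\qquad (L_Bx)_i=\sum_{j\in\mathcal N_i}P_{e_{ij}}(x_i-x_j).
$$
The trivial motions form the space $\mathcal T(p)=\operatorname{span}\{\mathbf 1\otimes I_d,p\}$ of dimension $d+1$, and
$$
\mathcal T(p)\subseteq\operatorname{Null}(R_B)\subseteq\operatorname{Null}(L_B).
$$
Following Sun, Zhao and Zelazo (2023), $\mathcal G(p)$ is *bearing equivalent* if these three spaces coincide. This holds exactly when $\operatorname{rank}L_B=dn-d-1$.

### 2.4 Useful matrix results

Call a multigraph *sparse* if at most $d|X|-d$ edges lie inside each nonempty vertex set $X$.

**Lemma 3** (Whiteley, 1988). *Assign a vector $\nu_c\in\mathbb R^d$ to each edge $c=(u,v)$ of a sparse multigraph. For generic vectors, the linear forms $x\mapsto\nu_c^{\mathrm T}(x_u-x_v)$ are independent.*

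*Proof.* A sparse multigraph splits into $d$ forests (Nash-Williams, 1964). Taking $\nu_c=\mathbf e_\alpha$ on the $\alpha$th forest makes the forms independent, so some maximal minor is a nonzero polynomial. ∎

**Lemma 4** (Horn and Johnson, 2013, Section 6.3). *Let zero be a simple eigenvalue of a real matrix $M$, with right and left eigenvectors $x$ and $y$. For real $E$ and small real $\varepsilon$, the corresponding eigenvalue of $M+\varepsilon E$ is real and equals $\varepsilon\, y^{\mathrm T}Ex/y^{\mathrm T}x+O(\varepsilon^2)$.*

A real matrix has *simple positive spectrum* if its eigenvalues are real, positive and distinct. This property is preserved by small real perturbations.

## 3. Notion of positive stabilizability

Given a target $p$, consider the control law
$$
\dot z_i=-\sum_{j\in\mathcal N_i}W_{ij}(z_i-z_j),\qquad\text{that is,}\qquad \dot z=-L(W)z. \tag{1}
$$

**Definition 1.** Weights $W=(W_{ij})$ are *compatible* with $p$ if every $W_{ij}$ is symmetric and $W_{ij}e_{ij}=0$. They are *positive* if, in addition, every $W_{ij}$ is positive semidefinite of rank $d-1$.

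The positive weights form an open convex cone in the space of compatible weights. They include the *unit weights* $P_{e_{ij}}$, which give $L_B$, and the *scalar weights* $k_{ij}P_{e_{ij}}$ with $k_{ij}>0$. In the plane all positive weights are scalar.

With positive weights, agent $i$ descends the convex penalty $\frac12\sum_j(z_i-z_j)^{\mathrm T}W_{ij}(z_i-z_j)$. This penalty vanishes exactly when all its edges are parallel to their targets. The law uses the same measurements as the unit-weight law.

**Definition 2.** For compatible weights, $L(W)$ is *stable* if $dn-d-1$ of its eigenvalues, counted with multiplicity, have positive real parts. A formation is *positively stabilizable* if $L(W)$ is stable for some positive weights.

Since $L(W)$ annihilates $\mathcal T(p)$, stability means that every solution of (1) converges exponentially to a point of $\mathcal T(p)$.

We call $\mathcal G$ a *leader-first-follower (LFF) graph* if $\mathcal N_1=\emptyset$ and $\mathcal N_2=\{1\}$. Nothing is required of the vertices in $F=\{3,\dots,n\}$. In particular, directed cycles are allowed.

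For $S\subseteq\mathcal V$, let $L_S=L_S(W)$ be the principal block submatrix of $L(W)$ indexed by $S$. For an LFF graph with positive weights, $L(W)$ is block triangular with diagonal blocks $0$, $W_{21}$ and $L_F$. Moreover, each null vector agrees with a trivial motion at vertices 1 and 2. Two facts follow:

- $\mathcal G(p)$ is bearing equivalent if and only if $L_F$ is nonsingular for unit weights.
- $L(W)$ is stable if and only if all eigenvalues of $L_F(W)$ have positive real parts.

**Theorem 1.** *Let $d\ge3$ and let $\mathcal G$ be an LFF graph. For generic $p$, the following statements are equivalent:*

1. *$\mathcal G(p)$ is bearing equivalent;*
2. *$\mathcal G(p)$ is positively stabilizable;*
3. *there are positive weights for which $L_F(W)$ has simple positive spectrum.*

The proof is completed in Section 5.3.

### 3.1 A useful counting condition

The next definition combines an out-degree bound with the count for parallel redrawings (Whiteley, 1996).

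**Definition 3.** An *allocation* in a directed graph $\mathcal G$ is a multiset $\mathcal C$ of $dn-d-1$ edges, called *channels*, such that:

- each vertex is the tail of at most $d$ channels;
- at most $d|X|-d-1$ channels lie inside each set $X$ with $|X|\ge2$.

**Lemma 5.** *If $\operatorname{rank}L(W)=dn-d-1$ for some configuration and some compatible weights, then $\mathcal G$ has an allocation.*

*Proof.* We have $L(W)=MR_B$, where the block column of $M$ for the edge $(i,j)$ has the single nonzero block $-\|e_{ij}\|W_{ij}$, in position $i$. By the Cauchy–Binet formula, there are $dn-d-1$ indices that select both independent columns of $M$ and independent rows of $R_B$. For each of these indices, take one copy of the edge to which it belongs.

The selected columns with tail $i$ lie in a space of dimension $d$, which gives the first bound. The selected rows inside $X$ are supported on $X$ and annihilate the $(d+1)$-dimensional space of trivial motions of $X$. This gives the second bound. ∎

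## 4. Stable shapes for unit weights

In this section $d\geq2$ and $\mathcal G$ is an arbitrary directed graph. The recursive placement below adapts the idea of Tay's (1993) proof of Laman's theorem.

**Lemma 6.** *An allocation splits into spanning forests $\mathcal F_1,\dots,\mathcal F_d$, directed toward their roots, with $d+1$ roots in total. Furthermore, there are configurations $p(\varepsilon)$, defined for small $\varepsilon>0$, and indices $\chi(u,v)\in\{1,\dots,d\}$ such that*
$$
\lim_{\varepsilon\to0}P_{p_u(\varepsilon)-p_v(\varepsilon)}=P_{\mathbf e_{\chi(u,v)}}\quad\text{for all }u\ne v,
$$
*and $\chi(u,v)\ne\alpha$ whenever $(u,v)\in\mathcal F_\alpha$.*

*Proof.* Add a vertex $0$, and add edges to it until every original vertex has out-degree $d$. This takes $d+1$ edges. By Definition 3, at least $d$ edges leave every nonempty $X\subseteq\mathcal V$. Lemma 1 gives $d$ disjoint trees directed toward $0$, and they use all $dn$ edges. Deleting $0$ gives the forests.

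If $|X|\ge2$, some forest $\mathcal F_{\alpha(X)}$ is disconnected on $X$, since otherwise $d|X|-d$ channels would lie inside $X$. Split $X$ into nonempty parts $X'$ and $X''$ with no edge of that forest between them. Start from $\mathcal V$ and repeat until only singletons remain. Let $h(X)$ be the depth of $X$ in this recursion, and put
$$
p_v(\varepsilon)=\sum_{X:\ v\in X''}\varepsilon^{h(X)}\mathbf e_{\alpha(X)}.
$$
If the split of $X$ separates $u$ from $v$, then
$$
p_u(\varepsilon)-p_v(\varepsilon)=\pm\varepsilon^{h(X)}\big(\mathbf e_{\alpha(X)}+O(\varepsilon)\big).
$$
Thus $\chi(u,v)=\alpha(X)$ has both required properties. ∎

**Theorem 2.** *Suppose that $\mathcal G$ has an allocation, as it does whenever it is bearing equivalent at one configuration in $\mathbb R^d$. Then $L_B$ is stable on a nonempty open set of configurations in $\mathbb R^d$, and $\mathcal G(p)$ is bearing equivalent for generic $p$.*

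*Proof.* Let $\mathcal G_\alpha$ be the spanning subgraph formed by the edges of $\mathcal G$ with $\chi\ne\alpha$. After grouping coordinates, the bearing Laplacian at $p(\varepsilon)$ converges to the direct sum of the ordinary Laplacians of $\mathcal G_1,\dots,\mathcal G_d$.

Since $\mathcal G_\alpha$ contains $\mathcal F_\alpha$, each of its strongly connected components with no leaving edge contains a root of $\mathcal F_\alpha$. By Lemma 2, at least $dn-d-1$ eigenvalues of the limit have positive real parts. The same is then true at $p(\varepsilon)$ for small $\varepsilon$, and at all nearby configurations.

At these configurations $L_B$ has rank $dn-d-1$, the largest possible value. Its entries are rational in $p$, so it has this rank generically. ∎

## 5. Stabilization in directed graphs containing cycles

In Sections 5.1 and 5.2, $d\geq3$ and $\mathcal G$ is an LFF graph with an allocation $\mathcal C$. Edges that carry no channel are deleted. They are restored at the end of the proof.

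Vertex 1 is the tail of no channel, and vertex 2 is the tail of at most $d-1$. Hence every vertex of $F$ is the tail of exactly $d$. For nonempty $Y\subseteq F$ and $j\notin Y$, Definition 3 therefore gives:

- **(C1)** at least $d$ channels leave $Y$;
- **(C2)** at least one channel goes from $Y$ to a vertex outside $Y\cup\{j\}$.

### 5.1 Ordering the agents

Let $\{1,2\}\subseteq U\subsetneq\mathcal V$ and $R=\mathcal V\setminus U$. By (C1), some channel goes from $R$ to a vertex $j\in U$. Fix such a vertex $j$.

For $Y\subseteq R$, let $\delta(Y)$ count the channels from $Y$ to vertices outside $Y\cup\{j\}$. Call $Y$ *tight* if $\delta(Y)=1$. The channel counted is then the *exit* of $Y$, and its head is denoted by $t(Y)$.

**Lemma 7.** *There are $i\in R$ and channels $(i,j)$ and $(i,k)$, with $k\neq j$, such that for $S=R\setminus\{i\}$:*

1. *every tight set that contains $k$ also contains $i$;*
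2. *either $k\in U\setminus\{j\}$, or there is a directed path from $k$ to $U\setminus\{j\}$ with all but its last vertex in $S$.*

*Proof.* The cut function $\delta$ is submodular, and by (C2) it is at least one on nonempty sets. Hence the intersection of two tight sets is tight whenever it is nonempty. Also, if $Y$ and $T$ are tight and $t(Y)\in T$, then $Y\cup T$ is tight, because only the exit of $T$ can contribute to $\delta(Y\cup T)$.

We first find a channel $(i,j)$, with $i\in R$, such that statement 1 holds for every out-neighbor $k$ of $i$. If there are no tight sets, any channel from $R$ to $j$ will do.

Otherwise, call a tight set $Y$ *final* if every tight set containing $t(Y)$ contains $Y$. A maximal tight set is final, since by the union property no tight set contains the head of its exit. Let $Y$ be a minimal final set, and let $v$ be the tail of its exit. A tight subset of $Y$ that contains $v$ has the same exit. It is therefore final, and so equals $Y$.

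We claim that $Y$ has no proper tight subset. Suppose that $Y'$ is a maximal one. Then $v\notin Y'$, so $t(Y')\in Y$. Let $T$ be any tight set containing $t(Y')$. The set $Y'\cup(T\cap Y)$ is tight and larger than $Y'$, so it equals $Y$. Thus the tight set $T\cap Y$ contains $v$, and hence equals $Y$. In particular $T\supseteq Y'$. This shows that $Y'$ is final, contradicting the choice of $Y$.

By (C1), some channel $(i,j)$ has its tail in $Y$. Each out-neighbor of $i$ is $j$, is $t(Y)$, or lies in $Y$. No tight set contains $j$. A tight set containing $t(Y)$ contains $Y$ because $Y$ is final. A tight set meeting $Y$ contains $Y$ by the claim. So $i$ has the required property.

Finally, apply (C2) to the set of vertices reachable from $i$ within $R$. This gives a path from $i$ through $R$ to $U\setminus\{j\}$. Let $k$ be the second vertex of a shortest such path. ∎

### 5.2 The echo of an agent

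Keep $U,S,i,j,k$ as in Lemma 7, and put $r=p_i-p_j$. Consider compatible weights on the edges with tails in $S$. When $L_S$ is nonsingular, there is a unique $x$ with
$$
x_u=0\quad(u\in U),\qquad x_i=r,\qquad (L(W)x)_v=0\quad(v\in S). \tag{2}
$$
The case $S=\emptyset$ is included. We call $x_k$ the *echo*. It is the equilibrium displacement of $k$ when $i$ moves along its edge to $j$ and the agents of $U$ stay fixed.

**Proposition 1.** *For generic $p$, the condition*
$$
r\notin\operatorname{span}\{p_k-p_i,\ x_k\} \tag{3}
$$
*holds on a dense subset of the compatible weights for which $L_S$ is nonsingular.*

*Proof.* Say that $k$ *reaches* a set $Q\subseteq\mathcal V\setminus S$ if some directed path from $k$ to $Q$ has all but its last vertex in $S$.

If $k\in U$, then $x_k=0$. The same holds if $k\in S$ does not reach $\{i\}$. Indeed, the vertices reachable from $k$ within $S$ then index a diagonal block in a block triangular form of $L_S$, and (2) is homogeneous on that block. In both cases (3) says only that $p_i,p_j,p_k$ are not collinear.

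We may therefore assume that $k\in S$ reaches $\{i\}$. By Lemma 7, it also reaches $U\setminus\{j\}$.

*Step 1: channel equations.* Let $\mathcal C_S$ consist of the $d|S|$ channels with tails in $S$. Give each of them an arbitrary vector $\nu_c\in\mathbb R^d$, with no configuration specified, and consider
$$
\nu_c^{\mathrm T}(y_u-y_v)=0,\qquad c=(u,v)\in\mathcal C_S. \tag{4}
$$
Call $\nu$ *regular* if (4) uniquely determines the values on $S$ from those outside $S$. In that case
$$
y_k=\sum_{b\notin S}\Phi_by_b,\qquad\sum_{b\notin S}\Phi_b=I_d,
$$
where the matrices $\Phi_b$ are rational in $\nu$. The second identity holds because translations solve (4). Put $A=\Phi_i$, and let $B$ be the block row $[\Phi_b]_{b\in U\setminus\{j\}}$. Then
$$
y_k-y_j=As+Bq,\qquad s=y_i-y_j,\quad q=(y_b-y_j)_{b\in U\setminus\{j\}}, \tag{5}
$$
and $s$ and $q$ can be chosen freely.

Define $\nu^0$ by $\nu^0_c=\mathbf e_\alpha$ for $c\in\mathcal F_\alpha$, with the forests of Lemma 6. For this choice, (4) says that the $\alpha$th coordinate is constant along each directed path of $\mathcal F_\alpha$, up to its first vertex outside $S$. Hence $\nu^0$ is regular, and $A(\nu^0)$ is diagonal with entries in $\{0,1\}$. In particular, generic $\nu$ are regular.

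*Step 2: generic ranks.* We show that, for generic $\nu$,
$$
B\ne0,\qquad A\ne\gamma I_d,\qquad \operatorname{rank}[\,A-\gamma I_d\ \ B\,]\ge2\qquad(\gamma=0,1). \tag{6}
$$

Let $Q$ be a proper subset of $\mathcal V\setminus S$ that $k$ reaches. In $\mathcal C_S$, merge $Q$ into one vertex $a$, merge the other vertices outside $S$ into one vertex $o$, and add an edge $(k,o)$.

This multigraph is sparse. Subsets of $S$ satisfy the bound by Definition 3. A set $X$ containing $a$ or $o$ has at most $d|X\cap S|\le d|X|-d$ channels inside it. If $k,o\in X$, equality would require that $a\notin X$ and that no channel leave $X$. This is impossible because $k$ reaches $Q$, so there is room for the added edge.

Lemma 3 now gives, for generic $\nu$, a solution with $y_k\ne y_o$. Translating it so that $y_o=0$ shows that $\sum_{b\in Q}\Phi_b\ne0$. The choices $Q=U\setminus\{j\}$, $Q=\{i\}$ and $Q=U$ give $B\ne0$, $A\ne0$ and $A\ne I_d$, respectively.

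Next, add two copies of $(k,j)$ to the unmerged multigraph $\mathcal C_S$. Sparsity can fail only if some $X\ni k,j$ has at least $d|X|-d-1$ channels of $\mathcal C_S$ inside it. There are at most $d|X\cap S|$ such channels, so $X\setminus S=\{j\}$. Then $X\cap S$ is a tight set containing $k$ but not $i$, contrary to Lemma 7. By Lemma 3, $y_k-y_j$ therefore ranges over a space of dimension at least two on the solutions of (4). By (5), $\operatorname{rank}[A\ \ B]\ge2$.

Adding two copies of $(k,i)$ instead also preserves sparsity. Indeed, a set $X\ni i,k$ contains the channel $(i,k)$, which is not in $\mathcal C_S$. It therefore contains at most $d|X|-d-2$ channels of $\mathcal C_S$. Since $y_k-y_i=(A-I_d)s+Bq$, this proves the remaining part of (6).

*Step 3: three independent vectors.* We claim that $s$, $As$ and $Bq$ are independent for some regular $\nu$ and some $s,q$. Suppose otherwise. Let $\mathcal Z$ be the set of regular $\nu$ with $B\ne0$. It is nonempty and Zariski open.

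Fix $\nu\in\mathcal Z$ and a nonzero $w\in\operatorname{Range}(B)$. For every $s\notin\mathbb Rw$, the vector $As$ is a scalar multiple of $s$ modulo $w$. If $s$ and $s'$ are independent modulo $w$, their scalars agree, as one sees by considering $s+s'$. Since $\dim(\mathbb R^d/\mathbb Rw)\ge2$, there is a single scalar $\gamma$ with
$$
\operatorname{Range}(A-\gamma I_d)\subseteq\mathbb Rw. \tag{7}
$$
If another vector $w'$ gives $\gamma'$, then $(\gamma-\gamma')I_d$ has rank at most $2<d$. Thus $\gamma=\gamma(\nu)$ does not depend on $w$.

It does not depend on $\nu$ either. Suppose first that $\nu,\nu'\in\mathcal Z$ differ in one channel only, and write $A',B'$ for the matrices at $\nu'$. Solve the two systems (4) with the same values outside $S$. The difference of the solutions vanishes outside $S$ and satisfies the $d|S|-1$ common equations, which are independent. It therefore lies on a fixed line, so
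$$
\operatorname{rank}[\,A-A'\ \ B-B'\,]\le1.
$$
Choose $q$ with $Bq\ne0$ and $B'q\ne0$. Since $d\ge3$, some $\eta\ne0$ is orthogonal both to $Bq$ and to the range of this difference. Then $\eta$ is also orthogonal to $B'q$, and (7) gives
$$
\gamma(\nu)\eta^{\mathrm T}=\eta^{\mathrm T}A=\eta^{\mathrm T}A'=\gamma(\nu')\eta^{\mathrm T}.
$$

Now take any $\nu,\nu'\in\mathcal Z$, and change each of them into a third tuple $\nu''$, one channel at a time. Each intermediate tuple lies in $\mathcal Z$ for a nonempty Zariski open set of $\nu''$, so one choice of $\nu''$ works for all of them. Hence $\gamma$ is constant on $\mathcal Z$.

By continuity, $\operatorname{rank}(A(\nu^0)-\gamma I_d)\le1$, which forces $\gamma\in\{0,1\}$. Take $\nu\in\mathcal Z$ satisfying (6). The matrix $A-\gamma I_d$ is nonzero, and (7) holds for every nonzero $w\in\operatorname{Range}(B)$. So $A-\gamma I_d$ and $B$ have the same one-dimensional range. This contradicts (6) and proves the claim. Since $A$ and $B$ are rational in $\nu$, the independence holds for generic $(\nu,s,q)$.

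*Step 4: return to formations.* For $c=(u,v)\in\mathcal F_\alpha\cap\mathcal C_S$, put
$$
\nu_c(\varepsilon)=P_{p_u(\varepsilon)-p_v(\varepsilon)}\mathbf e_\alpha.
$$
Then $p(\varepsilon)$ solves (4), and $\nu(\varepsilon)\to\nu^0$ by Lemma 6. Fix $\varepsilon$ so small that $\nu(\varepsilon)$ is regular and the $d$ vectors at each tail in $S$ form a basis.

Slightly perturb $\nu(\varepsilon)$ and the points outside $S$ so that the independence of Step 3 holds. Let $p$ be the resulting solution of (4). Its points are still distinct, and the weights
$$
W_{uv}=\sum_{c\text{ a copy of }(u,v)}\nu_c\nu_c^{\mathrm T}\qquad(u\in S)
$$
are compatible with it. By the basis property, the equations $(L(W)y)_u=0$ for $u\in S$ are equivalent to (4). Hence $L_S$ is nonsingular, and (5) gives
$$
x_k=Ar,\qquad p_k-p_j=Ar+Bq.
$$
For this pair $(p,W)$, the vectors $r$, $p_k-p_i$ and $x_k$ are therefore independent.

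To pass to generic $p$, parametrize all compatible weights as
$$
W_{uv}=\Pi_{uv}Z_{uv}\Pi_{uv},\qquad \Pi_{uv}=\|e_{uv}\|^2I_d-e_{uv}e_{uv}^{\mathrm T},
$$
with arbitrary symmetric $Z_{uv}$. Let $H(p,Z)$ be $\det L_S$ times the Gram determinant of $r$, $p_k-p_i$ and $(\det L_S)x_k$. By Cramer's rule $H$ is a polynomial, and we have just shown that it is nonzero. For generic $p$, the polynomial $H(p,\cdot)$ is thus nonzero. Condition (3) holds wherever it does not vanish, and these weights are dense. ∎

### 5.3 Growing stable formations

We move one eigenvalue at a time, as in Fisher and Fuller (1958). Their method chooses the sign of each new gain. Here the sign is prescribed, and condition (3) lets us choose a direction instead.

*Proof of Theorem 1.* Statement 3 implies statement 2. By Lemma 5, each of statements 1 and 2 implies that an allocation exists. By Theorem 2, an allocation implies statement 1 for generic $p$. It remains to show that an allocation implies statement 3 for generic $p$.

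Start with $U=\{1,2\}$ and apply Lemma 7 repeatedly, each time adding the selected vertex $i$ to $U$. This orders $F$ without reference to $p$. Let $p$ be generic for all $n-2$ resulting instances of Proposition 1.

We assign weights in the reverse order, starting from $S=\emptyset$. Suppose that the edges with tails in $S$ have positive weights for which $L_S$ has simple positive spectrum. Let $i,j,k$ be the triple selected for this $S$. By Proposition 1, a small perturbation preserves these properties and ensures (3). We can then choose $m\in\mathbb R^d$ with
$$
m^{\mathrm T}(p_k-p_i)=0,\qquad m^{\mathrm T}x_k=0,\qquad m^{\mathrm T}r=1.
$$

Choose a positive weight $W_{ij}$ whose $d-1$ nonzero eigenvalues are distinct and are not eigenvalues of $L_S$. Put $W_{ik}=\varepsilon mm^{\mathrm T}$, and give weight zero to the other edges leaving $i$. Since $j\in U$, at $\varepsilon=0$ we have
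$$
L_{S\cup\{i\}}=\begin{bmatrix}L_S&*\\0&W_{ij}\end{bmatrix}.
$$
All its eigenvalues are simple, one is zero, and the rest are positive. A right null vector is $(x_S,r)$, with $x$ from (2), and a left null vector is $(0,r)$. By Lemma 4, the zero eigenvalue moves to
$$
\varepsilon\,\frac{r^{\mathrm T}mm^{\mathrm T}(r-x_k)}{\|r\|^2}+O(\varepsilon^2)=\frac{\varepsilon}{\|r\|^2}+O(\varepsilon^2).
$$
Thus $L_{S\cup\{i\}}$ has simple positive spectrum for small $\varepsilon>0$. Adding a sufficiently small positive multiple of the unit weight to every edge leaving $i$ makes these weights positive and preserves the spectral property.

The induction ends at $S=F$. Finally, give $(2,1)$ its unit weight, and restore the deleted edges with sufficiently small positive weights. ∎

### 5.4 Fixed leaders and network localization

**Corollary 1.** *Let $d\ge3$. Let $\mathcal G$ be any directed graph with $\ell\ge2$ leaders $1,\dots,\ell$ held at their target positions, and let $F'$ be the set of remaining agents. For generic $p$, there are positive weights for which the followers under (1) converge globally and exponentially to their targets if and only if $L_{F'}$ is nonsingular for unit weights. With the same weights, the target is locally exponentially stable under the bearing-only law*
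$$
\dot z_i=\sum_{j\in\mathcal N_i}\|e_{ij}\|\,W_{ij}\frac{z_j-z_i}{\|z_j-z_i\|},\qquad i\in F'. \tag{8}
$$

*Proof.* Replace the edges with tails at the leaders by $(2,1)$ and by $(a,1),(a,2)$ for $3\le a\le\ell$. This gives an LFF graph. Its matrix $L_F$ is block triangular, with diagonal blocks $W_{a1}+W_{a2}$ and $L_{F'}$. The former are positive definite whenever $p_1,p_2,p_a$ are not collinear.

By Theorem 1, $-L_{F'}$ can therefore be made Hurwitz by positive weights exactly when it is nonsingular for unit weights. This matrix governs the follower errors $z_i-p_i$ under (1), and it is also the Jacobian of (8) at $p$. ∎

If $p$ denotes the true sensor positions and $z$ their estimates, (1) is a localization protocol with the leaders as anchors. Corollary 1 applies to it unchanged.

### 5.5 Examples

Consider the LFF graph with edges
$$
(2,1),\qquad(3,1),(4,1),(5,2),\qquad(3,4),(4,5),(5,3),
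$$
and the planar configuration $p^\circ$ given by
$$
p_1=(1,1),\quad p_2=(2,3),\quad p_3=(0,0),\quad p_4=(1,0),\quad p_5=(0,1).
$$
We also regard $p^\circ$ as a horizontal configuration in $\mathbb R^3$. This example shows that Theorem 1 needs the third dimension, matrix weights and genericity.

**Proposition 2.** *In each of the following cases the formation is bearing equivalent, but $L_F$ has a negative eigenvalue:*

1. *in $\mathbb R^2$, for all $p$ in a neighborhood of $p^\circ$ and all positive weights;*
2. *in $\mathbb R^3$, for all $p$ in a neighborhood of $p^\circ$ and all scalar weights;*
3. *in $\mathbb R^3$, at $p^\circ$, for all positive weights.*

*Proof.* Each case includes the unit weights, so it suffices to prove that $\det L_F<0$. For $v\in\{3,4,5\}$, let $v^+$ be its successor on the cycle and put $c_v=p_{v^+}-p_v$. Let $l_v$ be the vector of the other edge leaving $v$. Denote scalar gains by $a_v$ on the edge $l_v$ and by $b_v$ on the edge $c_v$.

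*Case 1.* The diagonal block $D_v=a_vP_{l_v}+b_vP_{c_v}$ has determinant $a_vb_v\sin^2\theta_v$, where $\theta_v$ is the angle between the two edges. The matrix $b_vD_v^{-1}P_{c_v}$ projects onto $l_v$ along $c_v$. Consequently,
$$
\det L_F=(1-\Gamma)\prod_va_vb_v\sin^2\theta_v,\qquad\Gamma=\prod_v\frac{\det[c_v\ \ l_{v^+}]}{\det[c_v\ \ l_v]}.
$$
At $p^\circ$ we have $\Gamma=1\cdot4\cdot\frac12=2$ and $\sin^2\theta_v=\frac12$. The inequality $\Gamma>1$ persists nearby and does not involve the gains.

*Case 2.* The determinant is homogeneous of degree three in each pair $(a_v,b_v)$. It has degree at most two in each gain, because each projection has rank two. The terms of $L_F$ containing the gains $b_v$ form a weighted bearing Laplacian of a triangle, which has rank at most five. Hence the monomial $\prod_va_vb_v^2$ never occurs, and only seven monomials remain. At $p^\circ$ the vertical coordinate decouples, giving
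$$
\det L_F=-\frac18\Big(\prod_va_vb_v\Big)\Big(\prod_v(a_v+b_v)-\prod_vb_v\Big).
$$
All seven coefficients equal $-1/8$, so they remain negative near $p^\circ$.

*Case 3.* Let $W_v$ and $W_v'$ be the weights on $l_v$ and $c_v$, and suppose that $L_Fx=0$. The vector $W_vx_v=W'_v(x_{v^+}-x_v)$ is orthogonal to both edges, so it equals $f_v\mathbf e_3$ for some scalar $f_v$. Let $h_v$ be the vertical coordinate of $x_v$.

If $f_v=0$, then $x_v$ is parallel to $l_v$, so $h_v=0$. If $f_v\ne0$, positive semidefiniteness gives $f_vh_v>0$ and $f_v(h_{v^+}-h_v)>0$. Then $|h_{v^+}|>|h_v|$, and hence $f_{v^+}\ne0$. Repeating this around the cycle gives a contradiction.

Thus every $f_v$ vanishes, and $x$ is also a null vector for unit weights. By Case 2, $x=0$. The determinant therefore has no zero on the convex set of positive weights, and it is negative at the unit weights. ∎

By Theorem 1, a generic spatial perturbation of $p^\circ$, however small, is positively stabilizable.

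## 6. Conclusion

For generic targets in dimension at least three, bearing equivalence is the exact condition under which an LFF formation can be stabilized by positive matrix weights. Directed cycles create no further obstruction, and the real nonnegative spectrum known for acyclic graphs can be recovered. The result extends to arbitrary directed networks with at least two fixed leaders, and it is false in the plane.

The controller is distributed, but our construction computes its weights centrally from the target and gives no bound on their conditioning. Distributed design of well-conditioned weights remains open. So does the extension of Theorem 1 to all directed graphs, including those without a leader.
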